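\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Expl}{\mathtt{Expl}}
\newcommand{\NashConv}{\mathtt{NashConv}}
\newcommand{\NashRegret}{\mathtt{NashRegret}}
\newcommand{\Normalize}{\mathtt{Normalize}}
\newcommand{\Proj}{\mathtt{Proj}}
\newcommand{\piexp}{\pi^{\mathtt{exp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{MF-OML Revisited: A Short Proof of the Nash Regret Bound\\ via Reward Shaping}
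\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity makes it possible to learn approximate Nash equilibria of large symmetric games online. Hu and Zhang proved that, with $N$ agents and $M$ episodes, their algorithm \texttt{MF-OML} has Nash regret $\tilde O(M^{3/4}+N^{-1/2}M)$ in strongly monotone games and $\tilde O(M^{11/12}+N^{-1/6}M)$ in monotone games. The main difficulty is that every iteration projects onto an estimated polytope of occupation measures. We give a short, self-contained proof of their theorem, for the same algorithm, parameters and confidence level. A reward shaping identity turns the error in the polytope into an error in the rewards, so projections onto different sets never have to be compared. The sampling errors are then summable, and the theorem follows by adding up one scalar recursion. The proof also removes the logarithmic factor in $M$, and a few more lines improve the exponent $3/4$ to $5/8$.
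\end{abstract}

{\small\noindent\textbf{Key words.} mean-field games, Nash regret, occupation measure, reward shaping, online reinforcement learning}

\section{Introduction}
Nash equilibria of sequential games with many agents are hard to compute, and harder to learn from play. When the agents are symmetric, the theory of mean-field games (MFGs) \cite{HMC,LL} replaces the population by its distribution. This gives a problem whose size does not depend on the number of agents.

\paragraph{Online mean-field RL.}
In online reinforcement learning (RL), the rewards and transitions are unknown, and all data come from playing the $N$-player game itself. Hu and Zhang \cite{HZ} designed \texttt{MF-OML} for this setting, under Lasry-Lions monotonicity. It is a projected iteration on occupation measures, in which both the cost vector and the feasible polytope are estimated. Their main result \cite[Theorem 14]{HZ} bounds its Nash regret with high probability. Theirs is the only earlier proof that we know of.

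\paragraph{Our work and contributions.}
We keep the algorithm and change the analysis.
\begin{itemize}
\item Theorem \ref{thm:main} gives both cases of \cite[Theorem 14]{HZ}, with no $\log M$ factor and with smaller powers of the horizon. We assume no result of \cite{HZ}. The outside tools are Hoeffding's inequality, Banach's fixed point theorem, finite-horizon dynamic programming and two basic properties of Euclidean projection.
\item Corollary \ref{cor:sharp} sums the same recursion more carefully. It gives $\tilde O(M^{5/8}+N^{-1/2}M)$ for strongly monotone games and, with a different perturbation coefficient, $\tilde O(M^{8/9}+N^{-1/4}M)$ for monotone games.
\end{itemize}

\paragraph{Technical ideas.}
The proof in \cite{HZ} compares the projections onto the true and the estimated polytope. It rewrites both as optimization problems over policies, compares their optimal values, and returns to the minimizers by strong convexity. A transition error $\rho$ then costs $\sqrt\rho$.

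We only examine the estimated projection at the equilibrium. Let $V$ be the equilibrium value function and $\hat P$ an estimate of the transitions $P$. After $(P-\hat P)V$ is added to the cost, an equilibrium policy is \emph{exactly} optimal under $\hat P$. Non-expansiveness of a single projection now gives an error of order $\rho$ (Lemma \ref{lem:shaping}). In iteration $k$ we have $\rho=\tilde O(k^{-3/2})$, which is summable.

The supporting steps also become shorter. One variance computation controls every finite-population effect. One identity for ratios handles both estimators, without conditioning on the sets of visits. The equilibrium comes from the contraction itself, and no modified game is needed for unreachable states.

\paragraph{Other related works.}
The model, the algorithm and the plan of treating it as an inexact contraction are from \cite{HZ}. So, in substance, are the routine Lemmas \ref{lem:flows} and \ref{lem:contraction}, which we reprove. They rest on the linear programming view of Markov decision processes \cite{Manne} and of MFGs \cite{GHZ}, the simulation lemma \cite{KS}, and the standard analysis of forward-backward splitting \cite{RB}.

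The telescoping identity in Lemma \ref{lem:shaping} is potential-based reward shaping \cite{NHR}. Holding values and advantages fixed while the transitions change is the device behind error propagation bounds in inverse RL \cite{MRCR,LKR}. Our contribution is to apply it to the projection step.

For static MFGs, Yardim, Cayci and He \cite{YCH} use a variance bound like ours and already obtain a bias of order $N^{-1/4}$ from Tikhonov regularization. Recent algorithms for dynamic monotone MFGs \cite{ABS,GBDMO} assume a known model, so they do not face an estimated polytope.

\paragraph{Outline.}
Section \ref{sec:setup} describes the games and Section \ref{sec:exact} treats the exact iteration. Section \ref{sec:online} contains the shaping lemma and the regret analysis. Two routine proofs are deferred to Section \ref{sec:proofs}.

\section{$N$-player games and their mean-field limit}\label{sec:setup}

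\paragraph{Problem setup.}
There are $N$ agents, a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, and times $t=0,\dots,T-1$. We take $A\ge2$, since otherwise the regret is zero. Agent $i$ starts at a fixed state $s_0^i$, and $\mu_0$ is the empirical distribution of these states. A policy $\pi\in\Pi$ is a family of distributions $\pi_t(\cdot|s)$ on $\cA$. Under a profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$ the agents move independently, with
\[
a_t^i\sim\pi^i_t(\cdot|s_t^i),\qquad s_{t+1}^i\sim P_t(\cdot|s_t^i,a_t^i).
\]
Let $L_t^N\in\Delta(\cS\times\cA)$ be the empirical distribution of the pairs $(s_t^i,a_t^i)$. Given all states and actions at time $t$, the reward $r_t^i$ of agent $i$ has mean $R_t(s_t^i,a_t^i,L_t^N)$. With $V^i(\boldsymbol\pi)=\E\sum_t r_t^i$, the deviation from Nash equilibrium is measured by
\[
\NashConv(\boldsymbol\pi)=\frac1N\sum_{i=1}^N\Big(\max_{\pi'\in\Pi}V^i(\pi',\boldsymbol\pi^{-i})-V^i(\boldsymbol\pi)\Big).
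\]

\paragraph{Mean-field games.}
A \emph{flow} is an element of $\Delta(\cS\times\cA)^T\subseteq\mathbb R^{SAT}$. For a transition model $Q$, let $\Gamma(\pi;Q)$ be the flow whose $t$-th component is the law of $(s_t,a_t)$ under $\pi$ and $Q$, with $s_0\sim\mu_0$. Put $L^\pi=\Gamma(\pi;P)$. Let $W^\pi(s,\pi')$ be the expectation of $\sum_tR_t(s_t,a_t,L_t^\pi)$ for one agent who starts at $s$ and follows $\pi'$ under $P$. The exploitability of $\pi$ is
\[
\Expl(\pi)=\max_{\pi'\in\Pi}\sum_s\mu_0(s)\big(W^\pi(s,\pi')-W^\pi(s,\pi)\big).
\]

\paragraph{Reachable states.}
Let $\piexp$ choose actions uniformly, and let $\cS_t$ be the set of states that it reaches at time $t$ with positive probability. Call $(t,s,a)$ \emph{reachable} if $s\in\cS_t$. For such a triple with $t\le T-2$, the row $P_t(\cdot|s,a)$ is supported on $\cS_{t+1}$. Hence agents visit only reachable triples, whatever their policies. Call a flow \emph{admissible} if it vanishes on all other triples. We write
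\[
S_*=\max_t|\cS_t|,\qquad B=S_*A,\qquad p_{\min}=\min_{(t,s,a)\text{ reachable}}L_t^{\piexp}(s,a)>0.
\]
There are at most $BT$ reachable triples, and $B\le\min\{SA,1/p_{\min}\}$.

\paragraph{Assumptions and approximation guarantees.}
The two assumptions are those of \cite{HZ}.

\begin{assumption}\label{ass:lip}
There are $C_R,R_{\max}>0$ such that the rewards are almost surely bounded by $R_{\max}$ in absolute value, and $|R_t(s,a,\nu)-R_t(s,a,\nu')|\le C_R\|\nu-\nu'\|_1$ for all $t,s,a$ and $\nu,\nu'\in\Delta(\cS\times\cA)$.
\end{assumption}

\begin{assumption}\label{ass:mon}
There is $\lambda\ge0$ such that all flows $x,y$ satisfy
\[
\sum_{t,s,a}\big(R_t(s,a,x_t)-R_t(s,a,y_t)\big)\big(x_t(s,a)-y_t(s,a)\big)\le-\lambda\|x-y\|_2^2.
\]
\end{assumption}

Both are in force throughout. The letter $C$ denotes constants depending only on $C_R$ and $R_{\max}$, and $X\lesssim Y$ means $X\le CY$. The next lemma, proved in Section \ref{sec:proof-mf}, is our only link between the two games.

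\begin{lemma}\label{lem:mf}
Let $\beta=5C_R\sqrt{B/N}$ and $\pi\in\Pi$.
\begin{itemize}
\item[(a)] If all agents other than $i$ and $j$ follow $\pi$, where $i=j$ is allowed, then
\[
\big|\E[r_t^i\mid s_t^i,a_t^i]-R_t(s_t^i,a_t^i,L_t^\pi)\big|\le\beta.
\]
\item[(b)] If all agents but one follow $\pi$ in the profile $\boldsymbol\pi$, then
\[
\NashConv(\boldsymbol\pi)\le\Expl(\pi)+2T\beta+2TR_{\max}/N.
\]
\end{itemize}
\end{lemma}

\section{Mean-field Nash equilibria via occupation measures}\label{sec:exact}

\subsection{Representing policies by occupation measures}
For a transition model $Q$, let $\cD(Q)$ be the polytope of nonnegative $x\in\mathbb R^{SAT}$ with
\begin{equation}\label{eq:flow}
\sum_ax_0(s,a)=\mu_0(s),\qquad \sum_ax_{t+1}(s',a)=\sum_{s,a}x_t(s,a)Q_t(s'|s,a)\quad(t\le T-2).
\end{equation}
For a flow $x$, let $\Normalize(x)$ be the set of policies with $\pi_t(a|s)\sum_{a'}x_t(s,a')=x_t(s,a)$ for all $t,s,a$. Such a policy is arbitrary at states of zero mass.

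\begin{definition}
A transition model $Q$ is \emph{$\rho$-accurate} if, for every reachable $(t,s,a)$ with $t\le T-2$, the row $Q_t(\cdot|s,a)$ is supported on $\cS_{t+1}$ and $\|Q_t(\cdot|s,a)-P_t(\cdot|s,a)\|_1\le\rho$.
\end{definition}

The following facts are proved by induction in Section \ref{sec:proof-flows}.

\begin{lemma}\label{lem:flows}
Let $Q$ be a transition model.
\begin{itemize}
\item[(a)] Every $\Gamma(\pi;Q)$ lies in $\cD(Q)$. If $x\in\cD(Q)$ and $\pi\in\Normalize(x)$, then $x=\Gamma(\pi;Q)$.
\item[(b)] If $Q$ is $\rho$-accurate, then $\Gamma(\pi;Q)$ is admissible and $\|\Gamma_t(\pi;Q)-L_t^\pi\|_1\le t\rho$ for all $\pi$ and $t$.
\end{itemize}
\end{lemma}

Define the cost vector of a flow $x$ by $c(x)_t(s,a)=-R_t(s,a,x_t)$ on reachable triples, and by $0$ elsewhere. Lemma \ref{lem:flows}(a) gives
\begin{equation}\label{eq:gap}
\Expl(\pi)=\max_{z\in\cD(P)}\ip{c(L^\pi)}{L^\pi-z}.
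\end{equation}

\subsection{Contraction of forward-backward splitting}
Fix a perturbation coefficient $\eta\in[0,1]$ with $\lambda+\eta>0$, and put
\begin{equation}\label{eq:params}
\sigma=\lambda+\eta,\qquad\alpha=\frac{\sigma}{2C_R^2S^2A^2+2\eta^2},\qquad\kappa=\alpha\sigma.
\end{equation}
Let $F(x)=c(x)+\eta x$ and $G(x)=x-\alpha F(x)$. Recall that the Euclidean projection $\Proj_{\cD}$ onto a nonempty closed convex set $\cD$ is non-expansive, and that
\begin{equation}\label{eq:proj}
y=\Proj_{\cD}(y-\alpha f)\quad\Longleftrightarrow\quad y\text{ minimizes }\ip f\cdot\text{ over }\cD.
\end{equation}

\begin{lemma}\label{lem:contraction}
We have $\kappa\le1$ and $\alpha\sqrt B\le1/C_R$, and all admissible flows $x,y$ satisfy
\begin{equation}\label{eq:contraction}
\|G(x)-G(y)\|_2\le(1-\kappa/2)\|x-y\|_2.
\end{equation}
Moreover, there is $d^\star\in\cD(P)$ that minimizes $\ip{F(d^\star)}\cdot$ over $\cD(P)$, and every policy satisfies
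\begin{equation}\label{eq:expl}
\Expl(\pi)\le\eta T+(2C_R+R_{\max})\|L^\pi-d^\star\|_1.
\end{equation}
\end{lemma}

\begin{proof}
Since $x-y$ vanishes on unreachable triples, Assumption \ref{ass:mon} gives $\ip{F(x)-F(y)}{x-y}\ge\sigma\|x-y\|_2^2$. Assumption \ref{ass:lip} gives
\[
\|c(x)-c(y)\|_2^2\le C_R^2SA\sum_t\|x_t-y_t\|_1^2\le C_R^2S^2A^2\|x-y\|_2^2,
\]
so $\|F(x)-F(y)\|_2^2\le(\sigma/\alpha)\|x-y\|_2^2$. Expanding the square, we get $\|G(x)-G(y)\|_2^2\le(1-\kappa)\|x-y\|_2^2$. Taking $x\ne y$ shows that $\kappa\le1$, and \eqref{eq:contraction} follows. Also $\alpha^2C_R^2B\le(\alpha C_RSA)^2\le\kappa\le1$.

By Banach's theorem, $\Proj_{\cD(P)}\circ G$ has a fixed point $d^\star$ in $\cD(P)$. It is the required minimizer by \eqref{eq:proj}. Finally, for $x,z\in\cD(P)$,
\[
\ip{c(x)}{x-z}=\ip{c(x)-c(d^\star)}{x-z}+\ip{c(d^\star)}{x-d^\star}+\ip{F(d^\star)}{d^\star-z}+\eta\ip{d^\star}{z-d^\star}.
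\]
The four terms are at most $2C_R\|x-d^\star\|_1$, $R_{\max}\|x-d^\star\|_1$, $0$ and $\eta T$, respectively. Now apply \eqref{eq:gap}.
\end{proof}

\section{\texttt{MF-OML}: Nash regret via reward shaping}\label{sec:online}

\paragraph{Nash regret.}
The game is played repeatedly, with fresh randomness in each episode, and $R$ and $P$ are unknown. If $\boldsymbol\pi^m$ is the profile played in episode $m$, then
\[
\NashRegret(M)=\sum_{m=0}^{M-1}\NashConv(\boldsymbol\pi^m).
\]

\paragraph{Overview of \texttt{MF-OML}.}
Algorithm \ref{alg} restates the method of \cite{HZ}, with their batch sizes $n_k=k^3$. Iteration $0$ plays no episode and uses only default values.

\begin{algorithm}[ht]
\caption{\texttt{MF-OML} (Hu and Zhang)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a flow $d^0$, parameters $\alpha$ and $\eta$, and a default distribution $p_0\in\Delta(\cS)$.
\FOR{$k=0,1,\dots$}
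\STATE Choose $\pi^k\in\Normalize(d^k)$ and play $k^3$ episodes. In each one, a uniformly drawn agent (the \emph{explorer}) follows $\piexp$ and the others follow $\pi^k$.
\STATE Let $-\hat c^k_t(s,a)$ be the average reward of the explorers at $(t,s,a)$ in iteration $k$, or $0$ if there was no visit.
\STATE Let $\hat P_t^k(\cdot|s,a)$ be the empirical law of the explorers' transitions from $(t,s,a)$ in iterations $0,\dots,k$, or $p_0$ if there was no visit.
\STATE Set $d^{k+1}=\Proj_{\cD(\hat P^k)}\big(d^k-\alpha(\hat c^k+\eta d^k)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Transition errors as reward errors}
The central step is to show that $d^\star$ remains almost fixed when we project onto the wrong polytope. For a function $v$ on $\cS$, write $(Q_tv)(s,a)=\sum_{s'}Q_t(s'|s,a)v(s')$.

\begin{lemma}\label{lem:shaping}
If $Q$ is $\rho$-accurate, then $\|\Proj_{\cD(Q)}(G(d^\star))-d^\star\|_2\lesssim T^{3/2}\rho$.
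\end{lemma}

\begin{proof}
Put $f=F(d^\star)$. Define its value function $V$ and its advantage $g\ge0$ under $P$ by $V_T=0$ and
\[
V_t(s)=\min_a\,(f_t+P_tV_{t+1})(s,a),\qquad g_t(s,a)=(f_t+P_tV_{t+1})(s,a)-V_t(s).
\]
Let $w_t=(P_t-Q_t)V_{t+1}$ on reachable triples, and $w=0$ elsewhere. Since $|V_t|\le T(R_{\max}+1)$, we have $\|w\|_2\lesssim\sqrt B\,T^{3/2}\rho$.

On reachable triples, $f_t+w_t=g_t+V_t-Q_tV_{t+1}$. Every $x\in\cD(Q)$ is admissible, and the last two terms telescope against $x$ by \eqref{eq:flow}. Thus
\begin{equation}\label{eq:shaping}
\ip{f+w}x=\ip gx+\ip{\mu_0}{V_0}\qquad\text{for all }x\in\cD(Q).
\end{equation}
Call a policy \emph{greedy} if, at every time and state, it uses only actions with $g_t(s,a)=0$. Greedy policies exist, and their flows under any model satisfy $\ip gx=0$. So the minimizers of \eqref{eq:shaping} are exactly the $x\in\cD(Q)$ with $\ip gx=0$.

In the special case $Q=P$ we have $w=0$, which shows that $\ip g{d^\star}=0$. Hence some $\pi^\star\in\Normalize(d^\star)$ is greedy: this is automatic at states of positive mass, and at the other states we are free to choose. For general $Q$, the flow $y=\Gamma(\pi^\star;Q)$ therefore minimizes \eqref{eq:shaping}. By \eqref{eq:proj},
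\[
y=\Proj_{\cD(Q)}(y-\alpha f-\alpha w).
\]
As $G(d^\star)=d^\star-\alpha f$, non-expansiveness and the triangle inequality give
\[
\|\Proj_{\cD(Q)}(G(d^\star))-d^\star\|_2\le2\|y-d^\star\|_2+\alpha\|w\|_2.
\]
Lemma \ref{lem:flows} gives $d^\star=L^{\pi^\star}$ and $\|y-d^\star\|_2\le T^{3/2}\rho$. Since $\alpha\sqrt B\le1/C_R$, the claim follows.
\end{proof}

\subsection{Estimation errors}
Fix $\delta\in(0,1/2]$; for larger $\delta$ the probability bounds below are vacuous. For $k\ge1$ let
\[
u_k=\sqrt{\frac{2\log(4k^2/\delta)}{k^3}},\qquad\rho_k=\frac{2S_*u_k}{p_{\min}},
\]
and put $\rho_0=\rho_1$. This sequence is nonincreasing, $\rho_0>1$, and
\begin{equation}\label{eq:summable}
\Lambda:=\sum_{k\ge0}\rho_k\lesssim\frac{S_*\sqrt{\log(1/\delta)}}{p_{\min}}.
\end{equation}

\begin{proposition}\label{prop:est}
With probability at least $1-\pi^2(1+S)SAT\delta/6$, the following holds for every $k$ with $\rho_k\le1$. The model $\hat P^k$ is $\rho_k$-accurate, and
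\[
\|\hat c^k-c(L^{\pi^k})\|_2\le\sqrt{BT}\,(\beta+R_{\max}\rho_k).
\]
\end{proposition}

\begin{proof}
Fix $k\ge1$ and a reachable $(t,s,a)$. In each episode, let $I$ indicate that the explorer visits $(t,s,a)$. Let $Y$ be either its reward at time $t$ divided by $R_{\max}$, or the indicator that its next state is a given $s'$. The corresponding estimate $\hat Y$ is $-\hat c_t^k(s,a)/R_{\max}$ or $\hat P_t^k(s'|s,a)$. In all $1+S$ cases,
\[
|\hat Y|\le1\qquad\text{and}\qquad\hat Y\,\overline I=\overline{IY},
\]
where bars denote averages over the $n\ge k^3$ episodes used. This is true even when there was no visit.

Whatever happened earlier, the explorer starts from $\mu_0$ and moves under $\piexp$ and $P$. So the pairs $(I,Y)$ are i.i.d.\ in the transition case. In the reward case they are i.i.d.\ given the history up to the choice of $\pi^k$, on which we then condition. In both cases $q:=\E I\ge p_{\min}$. With $m=\E[Y\mid I=1]$,
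\[
q(\hat Y-m)=\hat Y\,(q-\overline I)+(\overline{IY}-qm).
\]
By Hoeffding's inequality \cite{Hoeffding}, an average of $n$ i.i.d.\ variables in $[-1,1]$ is farther than $u$ from its mean with probability at most $2e^{-nu^2/2}$. Hence, outside an event of probability at most $\delta/k^2$, both differences on the right are at most $u_k$ in absolute value, and $|\hat Y-m|\le2u_k/p_{\min}$. A union bound over $k$, the triples and the $1+S$ estimates gives the stated probability.

Now let $\rho_k\le1$. Then $u_k<q$, so $\overline I>0$. Thus, for $t\le T-2$, the row $\hat P_t^k(\cdot|s,a)$ comes from observed transitions and is supported on $\cS_{t+1}$. Summing its errors over $s'\in\cS_{t+1}$ shows that $\hat P^k$ is $\rho_k$-accurate. In the reward case, Lemma \ref{lem:mf}(a), averaged over the identity of the explorer, gives $|R_{\max}m-R_t(s,a,L_t^{\pi^k})|\le\beta$. So each reachable coordinate of $\hat c^k-c(L^{\pi^k})$ is at most $\beta+R_{\max}\rho_k$ in absolute value. The other coordinates are zero.
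\end{proof}

\subsection{Regret analysis}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:lip} and \ref{ass:mon}, run Algorithm \ref{alg} with $\eta\in[0,1]$, $\lambda+\eta>0$ and $\alpha$ as in \eqref{eq:params}. With probability at least $1-\pi^2(1+S)SAT\delta/6$, for all $M\ge1$,
\begin{equation}\label{eq:main}
\NashRegret(M)\lesssim\eta TM+\Big(1+\frac B\sigma\Big)\frac{\sqrt B\,TM}{\sqrt N}+\frac{S_*\sqrt B\,T^2}{\kappa\,p_{\min}}\,M^{3/4}\sqrt{\log(1/\delta)}.
\end{equation}
In particular, each of the following holds with that probability. Here $O(\cdot)$ hides only $C_R$, $R_{\max}$, $\lambda$ and $p_{\min}$.
\begin{itemize}
\item If $\lambda=0$, $M$ is given and $\eta=\max\{N^{-1/6},M^{-1/12}\}$, then
\[
\NashRegret(M)=O\Big(\frac{(SA)^{3/2}TM}{N^{1/6}}+S^2T^2M^{11/12}\sqrt{\log(1/\delta)}\Big).
\]
\item If $\lambda>0$ and $\eta=0$, then for all $M\ge1$,
\[
\NashRegret(M)=O\Big(\frac{(SA)^{3/2}TM}{\sqrt N}+S^2T^2M^{3/4}\sqrt{\log(1/\delta)}\Big).
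\]
\end{itemize}
\end{theorem}

\begin{remark}
The two bounds of \cite[Theorem 14]{HZ} have $S^2A^2T^3$ in place of $(SA)^{3/2}T$, and $S^2AT^{9/2}(\log M)^{5/4}$ in place of $S^2T^2$. The parameters and the probability are the same, and the constants there also depend on $C_R$, $R_{\max}$, $\lambda$ and $p_{\min}$. So Theorem \ref{thm:main} contains that result.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Proposition \ref{prop:est}. Let $e_k=\|d^k-d^\star\|_2$. Both vectors are flows, so $e_k\le\sqrt{2T}$.

\medskip\noindent\textit{\textbf{Part 1: One iteration.}}
We claim that for all $k\ge1$,
\begin{align}
\Expl(\pi^k)&\lesssim\eta T+\sqrt{BT}\,e_k+T^2\rho_{k-1},\label{eq:one}\\
e_{k+1}&\le(1-\kappa/2)e_k+\alpha\sqrt{BT}\,\beta+CT^{3/2}\rho_{k-1}.\label{eq:rec}
\end{align}
If $\rho_{k-1}>1$, these follow from $\Expl(\pi^k)\le2TR_{\max}$ and $e_{k+1}\le\sqrt{2T}$. Otherwise both $\hat P^{k-1}$ and $\hat P^k$ are $\rho_{k-1}$-accurate. By Lemma \ref{lem:flows}, $d^k=\Gamma(\pi^k;\hat P^{k-1})$ is admissible and $\|d_t^k-L_t^{\pi^k}\|_1\le T\rho_{k-1}$ for each $t$. Together with \eqref{eq:expl} and $\|d^k-d^\star\|_1\le\sqrt{BT}\,e_k$, this gives \eqref{eq:one}. Together with Assumption \ref{ass:lip} and Proposition \ref{prop:est}, it gives
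\[
\|\hat c^k-c(d^k)\|_2\le\sqrt{BT}\,\big(\beta+(R_{\max}+C_RT)\rho_{k-1}\big).
\]
Since $\Proj_{\cD(\hat P^k)}$ is non-expansive,
\[
e_{k+1}\le\|G(d^k)-G(d^\star)\|_2+\alpha\|\hat c^k-c(d^k)\|_2+\|\Proj_{\cD(\hat P^k)}(G(d^\star))-d^\star\|_2.
\]
Lemmas \ref{lem:contraction} and \ref{lem:shaping} now yield \eqref{eq:rec}.

\medskip\noindent\textit{\textbf{Part 2: Summation.}}
Add \eqref{eq:rec} over $k=1,\dots,K$. Since $e_1\lesssim T^{3/2}\rho_0$, we get
\[
\kappa\sum_{k=1}^Ke_k\lesssim K\alpha\sqrt{BT}\,\beta+T^{3/2}\Lambda.
\]
By \eqref{eq:one} and $\alpha/\kappa=1/\sigma$, it follows that
\[
\sum_{k=1}^K\Expl(\pi^k)\lesssim K\Big(\eta T+\frac{BT\beta}\sigma\Big)+\frac{\sqrt B\,T^2\Lambda}\kappa.
\]
Take $K=\lceil(4M)^{1/4}\rceil\le3M^{1/4}$. Iterations $1,\dots,K$ contain at least $K^4/4\ge M$ episodes, so Lemma \ref{lem:mf}(b) gives
\begin{equation}\label{eq:regret}
\NashRegret(M)\le2TM\Big(\beta+\frac{R_{\max}}N\Big)+\sum_{k=1}^Kk^3\,\Expl(\pi^k).
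\end{equation}
Bounding $k^3$ by $K^3$ and using \eqref{eq:summable} proves \eqref{eq:main}.

For the two special cases, note that $S_*$, $A$ and $B$ are at most $1/p_{\min}$. Hence the coefficient $S_*\sqrt B\,T^2/(\kappa p_{\min})$ is $O(S^2T^2/\sigma^2)$. With $B\le SA$, this settles the case $\lambda>0$. When $\lambda=0$ we have $\sigma=\eta$, and we also use $\eta\le N^{-1/6}+M^{-1/12}$, $\eta^{-1}N^{-1/2}\le N^{-1/3}$ and $\eta^{-2}\le M^{1/6}$.
\end{proof}

The bound $k^3\le K^3$ is wasteful, and avoiding it improves the rates.

\begin{corollary}\label{cor:sharp}
In \eqref{eq:main}, the factor $M^{3/4}$ may be replaced by $M^{5/8}\sqrt{\log(2M)}+\kappa^{-3}$. In terms of $M$ and $N$ alone, the regret is therefore
\begin{itemize}
\item $\tilde O(M^{8/9}+N^{-1/4}M)$ if $\lambda=0$ and $\eta=\max\{N^{-1/4},M^{-1/9}\}$;
\item $\tilde O(M^{5/8}+N^{-1/2}M)$ if $\lambda>0$ and $\eta=0$.
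\end{itemize}
\end{corollary}

\begin{proof}
Let $\theta=1-\kappa/2\ge1/2$. Iterating \eqref{eq:rec} from $e_1\lesssim T^{3/2}\rho_0$ and substituting in \eqref{eq:one}, we get
\[
\Expl(\pi^k)\lesssim\eta T+\frac{BT\beta}\sigma+\sqrt B\,T^2\sum_{j<k}\theta^{k-j}\rho_j.
\]
Since $k^3\le4j^3+4(k-j)^3$ and $\sum_{n\ge1}n^3\theta^n\lesssim\kappa^{-4}$,
\[
\sum_{k=1}^Kk^3\sum_{j<k}\theta^{k-j}\rho_j\lesssim\frac1\kappa\sum_{j<K}j^3\rho_j+\frac\Lambda{\kappa^4}\lesssim\frac{S_*\sqrt{\log(1/\delta)}}{\kappa\,p_{\min}}\Big(K^{5/2}\sqrt{\log(2K)}+\kappa^{-3}\Big).
\]
Insert these bounds in \eqref{eq:regret}. When $\lambda=0$, use $\kappa^{-1}=O(\eta^{-2})=O(M^{2/9})$ and $\eta^{-1}N^{-1/2}\le N^{-1/4}$.
\end{proof}

\section{Remaining technical proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:mf}}\label{sec:proof-mf}
\begin{proof}
(a) Replace agents $i$ and $j$ by new independent agents who start at the same states and follow $\pi$. The resulting empirical distribution $L'_t$ is independent of the original agent $i$, and $\|L_t^N-L'_t\|_1\le4/N$. Each $L'_t(s,a)$ is an average of $N$ independent indicators. Its mean is $L_t^\pi(s,a)$, because $\mu_0$ is the empirical initial distribution. Its variance is therefore at most $L_t^\pi(s,a)/N$. By the Cauchy--Schwarz inequality,
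\[
\E\big[\|L_t^N-L_t^\pi\|_1\,\big|\,s_t^i,a_t^i\big]\le\frac4N+\sum_{s,a}\sqrt{\frac{L_t^\pi(s,a)}N}\le5\sqrt{\frac BN}.
\]
Assumption \ref{ass:lip} gives the claim.

(b) Let $j$ be the exceptional agent, and put $h(s)=\max_{\pi'}W^\pi(s,\pi')-W^\pi(s,\pi)\ge0$. By dynamic programming, one policy attains this maximum for all $s$ at once. Hence $\frac1N\sum_ih(s_0^i)=\Expl(\pi)$. For $i\ne j$ and any $\pi'$, part (a) gives
\[
|V^i(\pi',\boldsymbol\pi^{-i})-W^\pi(s_0^i,\pi')|\le T\beta.
\]
So agent $i$ gains at most $h(s_0^i)+2T\beta$ by deviating. Agent $j$ gains at most $2TR_{\max}$. Average these bounds over the agents.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flows}}\label{sec:proof-flows}
\begin{proof}
(a) The law of total probability shows that $\Gamma(\pi;Q)$ satisfies \eqref{eq:flow}. Now let $x\in\cD(Q)$ and $\pi\in\Normalize(x)$. For both $x$ and $\Gamma(\pi;Q)$, the $t$-th component is its state marginal multiplied by $\pi_t$. By \eqref{eq:flow}, that marginal is $\mu_0$ if $t=0$, and is determined by the previous component otherwise. So the two agree by induction.

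(b) Let $x=\Gamma(\pi;Q)$, and write $x_tQ_t$ for the law of the next state. Admissibility follows by induction from the support condition. We have $x_0=L_0^\pi$, and since both flows use the same policy,
\[
\|x_{t+1}-L_{t+1}^\pi\|_1=\|x_t(Q_t-P_t)+(x_t-L_t^\pi)P_t\|_1\le\rho+\|x_t-L_t^\pi\|_1.\qedhere
\]
\end{proof}

\end{document}
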